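\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hspace*{\fill}Q.E.D.}
\newcommand{\thn}{\hat\theta_n}
\newcommand{\ths}{\hat\theta_n^*}
\newcommand{\ssum}{\sum_{i=1}^n}
\newcommand{\Var}{\mathrm{Var}}
\title{Sharp Limits on the Random Weights in\\ Recycled Nonlinear Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine which nonnegative exchangeable weights preserve the consistency of least squares in fixed-design nonlinear regression. The global minimizer of the weighted criterion is consistent in every model satisfying Jennrich's condition if and only if the normalized weights are uniformly integrable. In particular, for every resample size $m_n\to\infty$ with $m_n=o(n)$, an explicit bounded analytic regression function has a design on which Efron's bootstrap is valid, while the subsampling and $m$-out-of-$n$ estimates converge to a wrong point. Among bounded models with polynomially growing Lipschitz constants, the critical resample size has order $\log n$. For multinomial weights, and for i.i.d.\ weights with four moments, we also find the optimal moment exponent of the errors and the optimal growth rate of the regression function for almost sure convergence.
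\end{abstract}

\section{Introduction}

Least squares estimates in nonlinear regression seldom have a usable finite-sample distribution, and they are often assessed by refitting the model under random weights. Let
\begin{equation}\label{model}
y_i=f_i(\theta_0)+\epsilon_i,\qquad f_i(\theta)=f(\mathbf x_i;\theta),\qquad i=1,\dots,n.
\end{equation}
The inputs $\mathbf x_i$ are fixed, each $f_i$ is continuous on a compact set $\Theta\subset\mathbb R^p$, and $\theta_0$ is an interior point. The errors are i.i.d.\ with mean $0$ and variance $\sigma^2\in(0,\infty)$. The least squares estimator (LSE) $\thn$ and its {\it recycled} version $\ths$ are measurable minimizers over $\Theta$ of
\[
Q_n(\theta)=\ssum(y_i-f_i(\theta))^2\qquad\text{and}\qquad Q_n^*(\theta)=\ssum w_{i:n}(y_i-f_i(\theta))^2 .
\]
Throughout, the weights $w_i=w_{i:n}$ are nonnegative, exchangeable and independent of the errors.

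Jennrich (1969) proved that $\thn$ is strongly consistent under {\it Condition J} below, and Wu (1981) gave local conditions for its asymptotic normality. Chatterjee and Bose (2005) allowed the weights a variance $\tau_n^2=o(n)$, and showed under local regularity conditions that the weighted estimating equations have a well-behaved {\it root}. Boukai and Zhang (2018) state, for the same range of variances and under additional fourth moment conditions, that the {\it global minimizer} $\ths$ is strongly consistent under Condition J.

For i.i.d.\ observations very little is required of the weights. A Glivenko--Cantelli class keeps its uniform law of large numbers as soon as no single weight holds a fixed share of the total (van der Vaart and Wellner (1996), Lemma 3.6.16; see Spencer and Miller (2022) for strong laws). Moreover, subsampling and the $m$-out-of-$n$ bootstrap are the usual remedies when Efron's bootstrap fails (Politis and Romano (1994), Bickel, G\"otze and van Zwet (1997)).

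We show that under Condition J this ordering can be reversed. The worst-case error of $\ths$ is governed by the share of the total weight held by the heaviest observations. An upper bound and a matching example give a necessary and sufficient condition on the weights, for each of a range of smoothness classes. The range $\tau_n^2=o(n)$ is too wide. The bound on the variance that guarantees consistency is $O(1)$ in general, and $O(n/\log n)$ for bounded models with polynomially growing Lipschitz constants. We know of no earlier characterization of the admissible weights in this setting.

Section 2 lists the conditions on the model and Section 3 states the main results. Section 4 applies them to specific schemes and to the theorem of Boukai and Zhang. The proofs are in Section 5.

\section{On the Conditions for LS Estimation}

Put $d_i(\theta)=f_i(\theta)-f_i(\theta_0)$.

{\it \underline{Condition J:} $D_n(\theta,\theta'):=n^{-1}\ssum(f_i(\theta)-f_i(\theta'))^2$ converges uniformly on $\Theta\times\Theta$ to a continuous function $D(\theta,\theta')$, and $D(\theta):=D(\theta,\theta_0)$ vanishes only at $\theta_0$.}

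Under this condition, Jennrich (1969) showed that
\begin{equation}\label{jen}
\sup_\theta|n^{-1}Q_n(\theta)-\sigma^2-D(\theta)|\to0\quad a.s.
\end{equation}
We also borrow his compactness argument: for each $\rho>0$ there is a map $\theta\mapsto\bar\theta$ of $\Theta$ into a finite subset of itself such that
\begin{equation}\label{net}
\sup_\theta D_n(\theta,\bar\theta)\le\rho\quad\text{for all large }n .
\end{equation}

Condition J does not restrict how quickly an individual $f_i$ oscillates. To grade the oscillation, call $k=(k_n)$ a {\it scale} if $1+\log n\le k_n\le n$, $k_n$ is nondecreasing and $k_n/n$ is nonincreasing.

{\it \underline{Assumption S$(k)$:}
\begin{enumerate}
\item $\lim_{T\to\infty}\limsup_n\sup_\theta n^{-1}\ssum d_i^2(\theta)1\{|d_i(\theta)|>T\}=0$;
\item $f_n$ is Lipschitz on $\Theta$, with constant at most $e^{Ck_n}$ for some fixed $C$.
\end{enumerate}}

The first part holds whenever the $f_i$ are uniformly bounded. The smallest scale, $k_n=1+\log n$, corresponds to polynomially growing Lipschitz constants.

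Boukai and Zhang use three further conditions, all confined to a neighborhood of $\theta_0$. Their Assumption A, due to Wu, concerns the convergence of the information matrix and the size of the second derivatives. Its Lipschitz clause is void when the squared suprema of those derivatives are summable. Their Assumption B and their Theorem 1 bound the average fourth powers of the derivatives and of the $d_i$. Our examples satisfy the following, which implies all three.

{\it \underline{Assumption A$_0$:} $p=1$, and on a neighborhood of $\theta_0$ we have $f_i(\theta)=\theta+s_i(\theta)$ with $\sum_i\sup(|s_i|+|s_i'|+|s_i''|)<\infty$.}

\section{Limits of Recycling via Random Weighting}

Let $P^*$ denote probability given the data. Only the normalized weights $v_i=w_i/\sum_lw_l$ matter. If all the weights vanish, we put $v_i=1/n$ and $\ths=\thn$. Define
\[
H_n(t)=\text{the sum of the $\lceil t\rceil$ largest of }v_1,\dots,v_n .
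\]

\begin{thm}\label{upper}
Suppose that Condition J holds and that $\max_iv_i\to0$ in probability. Let $k$ be a scale such that either $k_n\equiv n$ or Assumption S$(k)$ holds. Then for all $\delta\in(0,1)$ and $\eta>0$,
\[
P^*\Big\{\big(1-H_n(\delta k_n)\big)\big(\sigma^2+D(\ths)\big)>\sigma^2+\eta\Big\}\to0\quad a.s.
\]
\end{thm}

Thus a share $h$ placed on $o(k_n)$ observations can displace the estimate at most to $D(\ths)=\sigma^2h/(1-h)$. To see that this bound is sharp, take $\Theta=[0,1]$ and
\begin{equation}\label{f}
f(\mathbf x;\theta)=\theta+K\theta^{x_1}\psi\big(x_2\sin(x_3\theta+x_4)\big),\qquad\psi(u)=\frac{2u}{1+u^2}.
\end{equation}
Put $r_K=E(|\epsilon_1|+1-K)_+^2$, which tends to $0$ as $K\to\infty$.

\begin{thm}\label{lower}
Fix the error distribution, $K\ge1$, a scale $k$ and positive integers $j_n=o(k_n)$. There is a design for which the functions $f_i$ given by (\ref{f}) are real analytic and bounded by $K+1$, and the following hold for every $\theta_0\in(0,1)$.
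\begin{enumerate}
\item[a)] Condition J holds with $D(\theta,\theta')=(\theta-\theta')^2$, and so do Assumptions S$(k)$ and A$_0$.
\item[b)] For all weights with $\max_iv_i\to0$ in probability, all $\beta\in(0,1)$ and all $\eta>0$,
\[
P\Big\{\big(1-H_n(j_n)\big)\big(\sigma^2+D(1)\big)<\sigma^2-r_K-\eta\ \text{ and }\ \ths\le\beta\Big\}\to0 .
\]
\end{enumerate}
\end{thm}

In this model, parameter values close to $1$ can fit the noise at the few heavy observations while hardly changing the fit elsewhere. The two theorems lead to the following condition on the weights.

{\it \underline{Condition L$(k)$:} $\ \lim_{\delta\downarrow0}\limsup_nEH_n(\delta k_n)=0$.}

\begin{cor}\label{iff}
For arbitrary nonnegative exchangeable weights and any scale $k$, the following are equivalent.
\begin{enumerate}
\item[i)] Condition L$(k)$ holds.
\item[ii)] In every model satisfying J and S$(k)$, $P^*(|\ths-\theta_0|>\eta)\to0$ a.s.\ for all $\eta>0$.
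\item[iii)] $\ths\to\theta_0$ in probability in every model with Gaussian errors and uniformly bounded real analytic $f_i$ that satisfies J, S$(k)$ and A$_0$.
\end{enumerate}
For $k_n\equiv n$, Assumption S$(k)$ may be omitted from ii), and i) is equivalent to the uniform integrability of the sequence $nv_{1:n}$.
\end{cor}

Consistency is therefore decided by the large weights. Almost sure convergence of $\ths$ itself depends on the small ones as well. Call the weights {\it standard} if they are Multinomial$(n;1/n,\dots,1/n)$, or if each row is i.i.d.\ from a fixed law $G$ with mean $1$ and finite fourth moment. In the multinomial case let $G$ be the Poisson$(1)$ law. Dirichlet weights with a fixed parameter are covered by taking $G$ to be a gamma law.

\begin{thm}\label{strong}
Suppose that the weights are standard, Condition J holds and $E|\epsilon_1|^{8/3}<\infty$. Assume at least one of
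\[
\text{i) }\ G[0,c]=0\text{ for some }c>0,\qquad\qquad\text{ii) }\ \sup_\theta d_n^2(\theta)=O(n/\log n).
\]
Then $\sum_nP^*(|\ths-\theta_0|\ge\eta)<\infty$ a.s.\ for all $\eta>0$. Hence $\ths\to\theta_0$ a.s., whatever the dependence between the rows of weights.
\end{thm}

\begin{thm}\label{sharp}
\begin{enumerate}
\item[a)] Take any standard weights that violate i), and any $\omega_n\to\infty$. There is a model with smooth $f_i$, Gaussian errors and $\theta_0=0$ that satisfies J, A$_0$ and $\sup_\theta d_n^2(\theta)=O(\omega_nn/\log n)$, and in which almost surely
\[
P^*(\ths>1)=n^{-o(1)},\qquad n\Var^*(\ths)=n^{1-o(1)},
\]
although $n\Var(\thn)\to\sigma^2$.
\item[b)] For each $r\in[2,8/3)$ there are standard weights and a model with smooth $f_i$ and $\theta_0=0$ such that J, A$_0$, i), ii) and $E|\epsilon_1|^r<\infty$ all hold, but $\sum_nP^*(\ths>1)=\infty$ a.s.
\end{enumerate}
In both cases, if the rows of weights are independent, then a.s.\ $\ths>1$ infinitely often.
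\end{thm}

\section{Implications and Examples}

\subsection{The Variance of the Weights}

Assumption W of Boukai and Zhang, which follows Chatterjee and Bose, requires $Ew_i=1$ and $\tau_n^2:=\Var(w_i)=o(n)$. With $W_i=(w_i-1)/\tau_n$, it also requires $EW_1W_2=O(1/n)$, $EW_1^2W_2^2\to1$ and $EW_1^4<\infty$.

Subsampling puts weight $n/m_n$ on a random set of $m_n$ observations. Here $\tau_n^2=n/m_n-1$, $\sum W_i=0$, $\sum W_i^2=n$ and $EW_1^4\le\tau_n^2+\tau_n^{-2}$. So Assumption W holds, with the fourth moment finite for each $n$, whenever $m_n\to\infty$ and $m_n=o(n)$.

\begin{cor}\label{var}
Let $k$ be a scale.
\begin{enumerate}
\item[a)] Under Assumption W, $\tau_n^2=O(n/k_n)$ implies L$(k)$.
\item[b)] Subsampling and the $m$-out-of-$n$ bootstrap with $m_n\le n$ satisfy L$(k)$ if and only if $k_n=O(m_n)$.
\item[c)] Let $m_n\to\infty$ and $m_n=o(k_n)$. Take the model of Theorem \ref{lower} with $j_n=m_n$ and $r_K<\sigma^2$. For every $\theta_0\in(0,1)$, both schemes give $\ths\to1$ in probability. In the same model Efron's weights give
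\[
\sup_u\big|P^*\{\sqrt n(\ths-\thn)\le u\}-P\{\sqrt n(\thn-\theta_0)\le u\}\big|\to0\quad\text{in probability.}
\]
\end{enumerate}
\end{cor}

By b), the rate in a) cannot be enlarged. The design in c) depends on the sequence $m_n$, and the failure concerns the global minimizer. It does not conflict with the result of Chatterjee and Bose on roots near $\thn$.

{\bf Remark:} A large variance need not be harmful. Replace subsampling weights $w_i$ by $1-\lambda_n+\lambda_nw_i$ with $\lambda_n\downarrow0$, in the spirit of the numerical bootstrap of Hong and Li (2020). The $W_i$ are unchanged and $H_n(\delta n)\le\lambda_n+\lceil\delta n\rceil/n$, so $\ths$ is consistent under Condition J alone. The variance $\lambda_n^2(n/m_n-1)$ can have any order $o(n)$.

\subsection{The Strong Consistency Theorem of Boukai and Zhang}

Theorem 1 of Boukai and Zhang can be read in several ways. If $EW_1^4$ need only be finite for each $n$, then Corollary \ref{var}c) contradicts it, even for convergence in probability. The gap is in their Lemma 4, which bounds a probability uniformly in $\theta$, whereas the proof requires the supremum over $\theta$ inside the probability.

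If $EW_1^4$ is bounded in $n$, then so is $\tau_n$, because $(1+\tau_n^2)^3\le Ew_1^4\le8(1+\tau_n^4EW_1^4)$. Corollaries \ref{iff} and \ref{var} then give the conclusion in the conditional sense, without the fourth moment conditions on $\epsilon_i$ and $d_i$. Literal almost sure convergence, with weights drawn afresh for each $n$, still fails for their multinomial, Dirichlet and exponential weights, by Theorem \ref{sharp}a). Theorem \ref{strong} supplies a replacement.

Theorem \ref{sharp}a) also shows that, for these weights, no bounds on the derivatives near $\theta_0$ can be added to Condition J to make the resampling variance consistent. Divergent bootstrap variances go back to Ghosh et al.\ (1984). Kato (2011) and Cheng (2015) obtain moment consistency for i.i.d.\ data under global conditions on the criterion.

\section{Technical Details and Proofs}

Write $\|a\|_q^2=\sum q_ia_i^2$ and $\bar a=n^{-1}\ssum a_i$. Given $j$, let $I$ be the set of indices of the $j$ largest weights, with ties broken at random, and put
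\begin{equation}\label{light}
q_i=v_i1\{i\notin I\}.
\end{equation}
Then $I$ is a uniform random $j$-subset, independent of the errors. The $q_i$ are exchangeable, $q_i\le1/j$, and $\sum q_i=1-H_n(j)$.

\begin{lemma}\label{perm}
Let $q_1,\dots,q_n$ be any nonnegative exchangeable variables, independent of the errors, with $\sum q_i\le1$. Let $a_1,\dots,a_n$ be constants.
\begin{enumerate}
\item[a)] $E\big(\sum q_i(a_i-\bar a)\big)^2\le(n-1)^{-1}E(\max q_i)\sum a_i^2$.
\item[b)] If $\max q_i\to0$ in probability and $E|g(\epsilon_1)|<\infty$, then $E^*|\sum q_i(g(\epsilon_i)-Eg(\epsilon_1))|\to0$ a.s.
\item[c)] If $q_i\le1/j$ and $0\le a_i\le1$, then $E\exp(\lambda j\sum q_ia_i)\le\exp(je^\lambda\bar a)$ for $\lambda>0$.
\end{enumerate}
\end{lemma}

\underline{\it Proof:} Condition on the unordered values of the $q_i$. We may then regard the $q_i$ as fixed and the $a_i$ as randomly permuted. The sum in a) has mean zero and variance $(n-1)^{-1}\sum(q_i-\bar q)^2\sum(a_i-\bar a)^2$, which gives a).

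For b), write $g=g_1+g_2$ with $g_1$ bounded and $E|g_2(\epsilon_1)|$ small. Apply a) to $g_1$, use $E^*\sum q_i|g_2(\epsilon_i)|\le n^{-1}\sum|g_2(\epsilon_i)|$, and apply the strong law to both parts.

The coordinates of a randomly permuted vector are negatively associated (Joag-Dev and Proschan (1983)). So the expectation in c) is at most the product of the expectations of its $n$ factors. Since $e^{\lambda x}\le1+e^\lambda x$ on $[0,1]$, that product is at most $\prod(1+e^\lambda jq_i\bar a)$. \qed

\medskip
\underline{\it Proof of Theorem \ref{upper}:} Use (\ref{light}) with $j=\lceil\delta k_n\rceil$, and write $H=H_n(j)$. By Lemma \ref{perm}b),
\[
\|\epsilon-d(\ths)\|_q^2\le\|\epsilon-d(\ths)\|_v^2\le\|\epsilon\|_v^2=\sigma^2+o_{P^*}(1)\quad a.s.
\]
It therefore suffices to show, for each $\eta>0$, that
\begin{equation}\label{goal}
P^*\big\{\|\epsilon-d(\theta)\|_q^2\ge(1-H)(\sigma^2+D(\theta))-\eta\ \text{ for all }\theta\big\}\to1\quad a.s.
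\end{equation}

First let $k_n\equiv n$, so that $q_i\le1/(\delta n)$. For fixed $\bar\theta$, the averages of $a_i=(\epsilon_i-d_i(\bar\theta))^2$ converge by (\ref{jen}). Hence $\max_{i\le n}a_i=o(n)$ and $\sum a_i^2=o(n^2)$. Lemma \ref{perm}a) gives
\[
\|\epsilon-d(\bar\theta)\|_q^2=(1-H)(\sigma^2+D(\bar\theta))+o_{P^*}(1)
\]
at each of the finitely many points in (\ref{net}). For all $\theta$ and large $n$, we also have $\|d(\theta)-d(\bar\theta)\|_q^2\le\rho/\delta$ and $|D(\theta)^{1/2}-D(\bar\theta)^{1/2}|\le\rho^{1/2}$. Taking $\rho$ small proves (\ref{goal}).

Now assume S$(k)$, and put $g_i(\theta)=\min\{(\epsilon_i-d_i(\theta))^2,T^2\}$. The truncation removes at most $4\epsilon_i^21\{|\epsilon_i|>T/2\}+4d_i^21\{|d_i|>T/2\}$. By (\ref{jen}) and S$(k)$.1, we can fix $T$ so that, a.s.\ for large $n$,
\begin{equation}\label{trunc}
\bar g(\theta)\ge\sigma^2+D(\theta)-\eta/4\quad\text{for all }\theta .
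\end{equation}
By S$(k)$.2 there is a set $\Theta_n\subset\Theta$ of at most $e^{C'k_n}$ points such that each $\theta$ has a $t\in\Theta_n$ with $\max_{i\le n}|g_i(\theta)-g_i(t)|\le1/n$.

The numbers $a_i(t)=|g_i(t)-g_i(\bar t)|/T^2$ lie in $[0,1]$, and by (\ref{net}) their average is at most $2\sqrt\rho/T$. With $\eta'=\eta/(4T^2)$, Lemma \ref{perm}c) yields
\[
P^*\Big\{\max_{t\in\Theta_n}\sum q_ia_i(t)>\eta'\Big\}\le\exp\big\{C'k_n-j\lambda\eta'+2je^\lambda\sqrt\rho/T\big\}.
\]
Choose $\lambda$ with $\delta(\lambda\eta'-1)>C'$, and then $\rho$ with $2e^\lambda\sqrt\rho\le T$ and $2T\sqrt\rho\le\eta/4$. The bound then tends to $0$. Outside this event, Lemma \ref{perm}a) at the finitely many points $\bar t$ gives, uniformly in $\theta$,
\begin{align*}
\sum q_ig_i(\theta)&\ge\sum q_ig_i(\bar t)-\eta/4-1/n\\
&\ge(1-H)\bar g(\bar t)-\eta/4-o_{P^*}(1)\ \ge\ (1-H)\bar g(\theta)-\eta/2-o_{P^*}(1).
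\end{align*}
Together with (\ref{trunc}), this proves (\ref{goal}). \qed

\medskip
The next lemma constructs the design. That a sinusoid with a free frequency can fit arbitrary signs is classical (see Vapnik (1995)). Here it must fit a random set of points while remaining negligible on average at every $\theta$. Write $\psi_i(\theta)=\psi(x_{i2}\sin(x_{i3}\theta+x_{i4}))$.

\begin{lemma}\label{design}
In the setting of Theorem \ref{lower}, there is a design with $x_{i1}=i^2$, $1\le x_{i2}\le i$ and $0\le x_{i3}\le i^8e^{k_i}$ that has the following properties.
\begin{enumerate}
\item[a)] $\sup_{0\le\theta\le1}n^{-1}\ssum\psi_i^2(\theta)\to0$.
\item[b)] Let $\gamma,t\in(0,1)$ be rational, and let $u_i$ be the point of $[-1,1]$ nearest to $(t-1+\epsilon_i)/K$. Let $I$ be a uniform random $j_n$-subset of $\{1,\dots,n\}$, independent of the errors. With probability tending to one, some $\theta\in[1-n^{-3},1]$ satisfies
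\begin{equation}\label{fit}
|\psi_i(\theta)-u_i|\le\gamma\quad\text{for all }i\in I\text{ with }i\ge\gamma n .
\end{equation}
\end{enumerate}
\end{lemma}

\underline{\it Proof:} Let $x_{i2}=b_i\in[1,i]$ increase to infinity so slowly that $j_n\log b_n=o(k_n)$. Draw $x_{i3}$ uniformly from $[0,i^8e^{k_i}]$ and $x_{i4}$ uniformly from $[0,2\pi]$, all independently. We show that almost every realization has both properties.

a) The mean $E\psi_i^2(\theta)$ does not depend on $\theta$, and it tends to $0$ since $b_i\to\infty$. As $0\le\psi_i^2\le1$, for fixed $\lambda,\eta>0$,
\[
P\Big\{\sum\psi_i^2(\theta)>\eta n\Big\}\le\exp\Big\{-\lambda\eta n+e^\lambda\sum E\psi_i^2(\theta)\Big\}=e^{-\lambda\eta n+o(n)}.
\]
We have $|\psi'|\le2$, so $|\psi_i'|\le2n^9e^n$ for $i\le n$, and it suffices to consider a grid of spacing $e^{-2n}$. Take $\lambda=3/\eta$, sum over the grid and apply the Borel--Cantelli lemma.

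b) Condition on $I$ and the errors. Put $N=\lceil n^2e^{\gamma k_n}\rceil$ and $\theta_l=1-l/(n^3N)$ for $1\le l\le N$. Let $X$ count the $\theta_l$ that satisfy (\ref{fit}).

Each phase $x_{i3}\theta_l+x_{i4}$ is uniform modulo $2\pi$. Choose $s\in[-1,1]$ with $\psi(s)=u_i$. The $i$th inequality in (\ref{fit}) holds when the phase is within $\gamma/(2b_i)$ of $\arcsin(s/b_i)$. So all the $\theta_l$ satisfy (\ref{fit}) with the same probability
\[
p_0\ge\big(\gamma/(2\pi b_n)\big)^{j_n}=e^{-o(k_n)}.
\]
For $l\ne l'$, the phase at $\theta_l$, taken modulo $2\pi$, is independent of the difference $x_{i3}(\theta_l-\theta_{l'})$. When $\gamma n\le i\le n$ we have $k_i\ge\gamma k_n$, so this difference is uniform on an interval of length at least $\ell=\gamma^8n^3/2$. Modulo $2\pi$, its density is at most $1+2\pi/\ell$ times the uniform density. Hence $\theta_l$ and $\theta_{l'}$ both satisfy (\ref{fit}) with probability at most $p_0^2(1+2\pi/\ell)^n$. By Chebyshev's inequality,
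\[
P(X=0)\le\frac1{Np_0}+(1+2\pi/\ell)^n-1=O(n^{-2}),
\]
uniformly in $I$ and the errors. By Fubini's theorem, the probabilities $P(X=0\mid\text{design})$ are summable in $n$ for almost every design. There are only countably many pairs $(\gamma,t)$. \qed

\medskip
\underline{\it Proof of Theorem \ref{lower}:} Fix the design of Lemma \ref{design}, and put $s_i(\theta)=K\theta^{i^2}\psi_i(\theta)$.

a) Condition J follows from Lemma \ref{design}a). Assumption S$(k)$ follows from boundedness and $|f_i'|\le1+K(i^2+2i^9e^{k_i})$. On $[0,\beta]$ with $\beta<1$,
\begin{equation}\label{ci}
|s_i|+|s_i'|+|s_i''|\le c_i:=C_\beta\,\beta^{i^2}e^{3i},\qquad\sum c_i<\infty,
\end{equation}
which gives A$_0$.

b) We may assume $\beta>\theta_0$. Since $\|c\|_v^2\le\max v_i\sum c_i^2\to0$ in probability, Lemma \ref{perm}b) gives
\begin{equation}\label{inner}
\inf_{\theta\le\beta}\|y-f(\theta)\|_v^2=\inf_{\theta\le\beta}\|\epsilon+\theta_0-\theta\|_v^2+o_P(1)=\sigma^2+o_P(1).
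\end{equation}
Use (\ref{light}) with $j=j_n$, and take rational $\gamma,t\in(0,1)$ with $|t-\theta_0|\le\gamma$. Let $\tilde\theta$ be the largest point of $[1-n^{-3},1]$ that satisfies (\ref{fit}), or $1$ if there is none. It is a function of $I$ and the errors only, and $\tilde\theta^{i^2}\ge1-1/n$ for $i\le n$.

Put $e_i=\theta_0-1+\epsilon_i$. When (\ref{fit}) holds, $|y_i-f_i(\tilde\theta)|\le R_i+U_i$, where
\begin{align*}
R_i&=|e_i|\,1\{i\notin I\}+(|\epsilon_i|+1-K)_+1\{i\in I\},\\
U_i&=c_i+(K+1)(\gamma+1/n)+(|e_i|+K)1\{i<\gamma n\}+K|\psi_i(\tilde\theta)|\,1\{i\notin I\}.
\end{align*}
By Lemma \ref{perm}b), applied to $q$ and to $v$,
\[
\|R\|_v^2\le(1-H_n(j_n))(\sigma^2+D(1))+r_K+o_P(1).
\]
We have $Ev_i=1/n$, and $E(v_i\mid I,\epsilon)\le1/(n-j_n)$ for $i\notin I$. With Lemma \ref{design}a), these give $E\|U\|_v^2\le C\gamma+o(1)$, where $C$ does not depend on $\gamma$. Since $\gamma$ is arbitrary, Lemma \ref{design}b) and the inequalities of Minkowski and Markov yield
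\[
\inf_{\theta\ge1-n^{-3}}\|y-f(\theta)\|_v^2\le(1-H_n(j_n))(\sigma^2+D(1))+r_K+o_P(1).
\]
Comparison with (\ref{inner}) proves b). \qed

\medskip
\underline{\it Proof of Corollary \ref{iff}:} Assume i). Then $\max v_i\to0$ in probability, because $\max v_i\le H_n(\delta k_n)$. For $h\in(0,1)$ and $\eta>0$, Theorem \ref{upper} gives
\[
\limsup_nP^*\Big\{D(\ths)>\frac{\sigma^2h+\eta}{1-h}\Big\}\le h^{-1}\limsup_nEH_n(\delta k_n)\quad a.s.
\]
Let $\delta\downarrow0$ and then $h,\eta\downarrow0$. Since $D$ is bounded away from $0$ outside each neighborhood of $\theta_0$, ii) follows, and S$(k)$ is not needed when $k_n\equiv n$. Clearly ii) implies iii).

Assume iii). In the Gaussian model $f_i(\theta)=\theta$ on $[0,1]$, given the weights, $\ths$ is the projection onto $[0,1]$ of a $\mathcal N(\theta_0,\sigma^2\sum v_i^2)$ variable. Hence $\max v_i\to0$ in probability.

If L$(k)$ fails, there are $h>0$ and $n_1<n_2<\cdots$ with $EH_{n_l}(k_{n_l}/l)>2h$. Put $j_{n_l}=\lceil k_{n_l}/l\rceil$, and $j_n=1$ for all other $n$. Then $j_n=o(k_n)$ and $P\{H_{n_l}(j_{n_l})>h\}>h$. Apply Theorem \ref{lower} with standard normal errors and $\eta=h/2$, choosing $K$ and $\theta_0$ so that $(1-\theta_0)^2+r_K<h/2$. We obtain $\limsup_nP(\ths>\beta)\ge h$ for every $\beta<1$, which contradicts iii).

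Finally, $Y=\sum v_i1\{nv_i>T\}$ has the same mean as $nv_11\{nv_1>T\}$. The statement on uniform integrability follows from $Y\le H_n(n/T)$ and $H_n(\delta n)\le Y+T\lceil\delta n\rceil/n$. \qed

\medskip
\underline{\it Proof of Corollary \ref{var}:} Under Assumption W, $\Var(\bar w)=O(\tau_n^2/n)\to0$. By the Cauchy--Schwarz inequality,
\[
E\big[H_n(t)^21\{\bar w\ge1/2\}\big]\le4\lceil t\rceil(1+\tau_n^2)/n,
\]
which gives a). Both schemes in b) have $\bar w=1$ and $\tau_n^2\le n/m_n$, so the same bound proves sufficiency. They also have $H_n(m_n)=1$. This proves necessity and, by Theorem \ref{lower}b), the first claim in c).

For Efron's weights, $\ths$ is consistent by a) and Corollary \ref{iff}. It therefore solves the normal equation with probability tending to one. By (\ref{ci}), that equation implies
\[
\Big|\sum w_i(\theta_0+\epsilon_i-\ths)\Big|\le C\sum w_ic_i(1+|\epsilon_i|)=O_P(1).
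\]
Thus $\ths-\theta_0=n^{-1}\sum w_i\epsilon_i+O_P(1/n)$, and likewise $\thn-\theta_0=\bar\epsilon+O_P(1/n)$. The last claim follows from the consistency of Efron's bootstrap for a mean with finite variance (Bickel and Freedman (1981)). \qed

\medskip
The next two proofs use a standard comparison. If an event is monotone in the weights, its probability under multinomial weights is at most twice its probability under i.i.d.\ Poisson$(1)$ weights. This follows by conditioning on the Poisson total, which has median $n$. For such events we may therefore take the weights to be i.i.d.

\begin{lemma}\label{signal}
Under the assumptions of Theorem \ref{strong}, for each $\eta>0$ there is $c>0$ with
\[
\sum_nP\Big\{\inf_{|\theta-\theta_0|\ge\eta}\frac1n\ssum(w_i\wedge1)d_i^2(\theta)<c\Big\}<\infty .
\]
\end{lemma}

\underline{\it Proof:} Under i), this follows from Condition J. Assume ii), fix $\theta\ne\theta_0$, and put $\mu=E(w_1\wedge1)>0$. Consider the blocks $B_l=(2^{-l}n,2^{1-l}n]$. For each fixed $l\ge1$ and large $n$,
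\[
\Sigma_l:=\sum_{i\in B_l}d_i^2(\theta)\sim D(\theta)2^{-l}n,\qquad\max_{i\in B_l}d_i^2(\theta)\le C2^{-l}n/\log n,
\]
with $C$ independent of $l$. Hoeffding's inequality gives, for large $n$,
\[
P\Big\{\sum_{i\in B_l}(w_i\wedge1)d_i^2(\theta)<\mu\Sigma_l/2\Big\}\le\exp\Big\{-\frac{\mu^2\Sigma_l}{2\max_{B_l}d_i^2(\theta)}\Big\}\le n^{-a},
\]
where $a>0$ does not depend on $l$. The blocks are independent, so the first $\lceil2/a\rceil$ of these events all occur with probability at most $n^{-2}$. Otherwise $n^{-1}\sum(w_i\wedge1)d_i^2(\theta)\ge c(\theta)$ for a constant $c(\theta)>0$.

By the triangle inequality, the bound $c(\theta)/4$ then holds, for large $n$, at all $\theta'$ with $D(\theta',\theta)<c(\theta)/8$. Finitely many such neighborhoods cover $\{|\theta-\theta_0|\ge\eta\}$. \qed

\medskip
\underline{\it Proof of Theorem \ref{strong}:} Take $c$ from Lemma \ref{signal}, and $T\ge1$ with $\sigma^2\int(w-T)_+\,dG<c/4$. Since $d_i^2-2\epsilon_id_i\ge-\epsilon_i^2$,
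\begin{equation}\label{split}
Q_n^*(\theta)-Q_n^*(\theta_0)\ge\sum(w_i\wedge1)d_i^2(\theta)-2\sum(w_i\wedge T)\epsilon_id_i(\theta)-\sum(w_i-T)_+\epsilon_i^2 .
\end{equation}
It suffices to bound the second sum by $cn/8$, uniformly in $\theta$, and the third by $cn/2$, outside events whose $P^*$-probabilities are a.s.\ summable.

For the second sum, write $\epsilon_i=\epsilon_i'+\epsilon_i''$, with $\epsilon_i'$ bounded and centered and $E\epsilon_i''^2$ small. By the Cauchy--Schwarz inequality and the strong law, the $\epsilon_i''$ eventually contribute at most $cn/24$. In the remaining sum, replacing $\theta$ by $\bar\theta$ costs at most $cn/24$ if $\rho$ in (\ref{net}) is small. At each $\bar\theta$, Hoeffding's inequality, applied given the weights, shows that the remaining sum exceeds $cn/24$ with probability at most $e^{-c'n}$. By Fubini's theorem the corresponding $P^*$-probabilities are a.s.\ summable.

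For the third sum, Markov's inequality with the fourth central moment gives, a.s.\ for large $n$,
\[
P^*\Big\{\sum(w_i-T)_+\epsilon_i^2>cn/2\Big\}\le Cn^{-4}\Big(\ssum\epsilon_i^4\Big)^2 .
\]
Moreover,
\[
\sum_nn^{-4}\Big(\ssum\epsilon_i^4\Big)^2\le C\sum_{i,l}\frac{\epsilon_i^4\epsilon_l^4}{\max(i,l)^3}\le C\Big(\sum_i\frac{\epsilon_i^4}{i^{3/2}}\Big)^2 .
\]
The last series converges a.s., because $\sum_iE\min(1,\epsilon_i^4i^{-3/2})\le3E|\epsilon_1|^{8/3}$. This trade-off between moments is familiar from weighted strong laws (Cuzick (1995)). \qed

\medskip
\underline{\it Proof of Theorem \ref{sharp}a):} We build a model in which the distant parameter values are excluded only by a sparse set $Z$ of observations, and fit the noise on a second set $V$ of density zero.

{\it The model.} Choose integers $M_l\to\infty$ with $M_l=o(l)$ and $M_l\ge l/\inf_{n>2^l}\omega_n$ for large $l$. Let $Z$ consist of the points $2^l+\lfloor t2^l/M_l\rfloor$, $t=1,\dots,M_l$, for all large $l$. For $i\in Z$, let $z_i$ be the square root of the distance from $i$ to its predecessor in $Z\cup\{0\}$, and put $z_i=0$ otherwise. Then
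\[
z_n^2=O(\omega_nn/\log n),\qquad n-o(n)\le\ssum z_i^2\le n,\qquad|Z\cap[1,n]|=O(\log^2n),
\]
and hence $\ssum z_i=o(n)$.

Let $\gamma_n\le1/2$ decrease to $0$, and put $Z_n=Z\cap(\gamma_n^2n,n]$. Since $|Z_n|\le4\log_2(1/\gamma_n)\max_{l\le\log_2n}M_l$, the decrease can be made so slow that
\begin{equation}\label{slow}
\gamma_n\log n\to\infty,\qquad|Z_n|\,\big(1+|\log G[0,\gamma_n^2]|\big)=o(\log n).
\end{equation}
Let $V$ consist of those $i\notin Z\cup\{1\}$ at which $\lfloor2(\gamma_1+\dots+\gamma_i)\rfloor$ increases. Then $N_n:=|V\cap[1,n]|$ is $o(n)$, and $N_n\ge\gamma_nn$ for large $n$.

Take $\Theta=[-1,3]$, $\theta_0=0$ and $\mathcal N(0,4)$ errors, so that $E|\epsilon_1|>1$. Let $\chi:\Theta\to[0,1]$ be smooth, zero exactly on $[-1,1]$, and equal to one on $[2,3]$. With $u(\theta)=(1-\chi(\theta))\theta$, put
\[
f_i(\theta)=u(\theta)+\chi(\theta)\big[z_i+1\{i\in V\}\sin(4^i\theta)\big].
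\]
Condition J holds with $D(\theta,\theta')=(u(\theta)-u(\theta'))^2+(\chi(\theta)-\chi(\theta'))^2$. Assumption A$_0$ and the growth bound are immediate.

{\it The rare event.} The set where $\mathrm{sign}(\epsilon_i)\sin(4^i\theta)\ge1/2$ is a periodic union of closed intervals of length $(2\pi/3)4^{-i}$. Every closed interval four times as long contains one of them. By nested intervals, some $\tilde\theta\in[2,3]$, depending only on the errors, satisfies this inequality for all $i\ge2$. Thus
\begin{equation}\label{gain}
Q_n^*(\tilde\theta)-Q_n^*(0)\le\sum_{i\in V,\,i\le n}w_i(1-|\epsilon_i|)+\sum_{i\in Z,\,i\le n}w_i(2z_i^2+\epsilon_i^2).
\end{equation}
Let $A_n$ be the event that $w_i\le\gamma_n^2$ for all $i\in Z_n$. Its probability is $G[0,\gamma_n^2]^{|Z_n|}$, or $(1-|Z_n|/n)^n$ for multinomial weights. By (\ref{slow}), both are $n^{-o(1)}$.

Given $A_n$, the weights outside $Z_n$ have a common mean $1+o(1)$, and a linear combination of them with coefficients $a_i$ has variance at most $C\sum a_i^2$. So for almost every error sequence the following hold under $P^*(\cdot\mid A_n)$.
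\begin{itemize}
\item The first sum in (\ref{gain}) is $(1-E|\epsilon_1|+o_P(1))N_n$, by Chebyshev's inequality.
\item The second sum is nonnegative, with mean $O(\gamma_n^2n+\log^2n)=o(N_n)$.
\item On $[-1,1]$ we have $Q_n^*(\theta)-Q_n^*(0)\ge-2|\sum w_i\epsilon_i|$, and $\sum w_i\epsilon_i=O_P(n^{2/3})=o_P(N_n)$.
\end{itemize}
Hence $P^*(\ths>1\mid A_n)\to1$, and $P^*(\ths>1)=n^{-o(1)}$ a.s. For independent rows, the second Borel--Cantelli lemma applies.

{\it The variances.} By Corollaries \ref{iff} and \ref{var}a), $P^*(\ths\le1/2)\to1$ a.s. Since $\Theta$ is bounded and
\[
\Var^*(\ths)\ge\tfrac14P^*(\ths>1)\,P^*(\ths\le1/2),
\]
we obtain $n\Var^*(\ths)=n^{1-o(1)}$. On the other hand, there is $c>0$ such that, for large $n$ and all $\theta\ge1$,
\[
Q_n(\theta)-Q_n(0)\ge cn-6\Big|\sum\epsilon_i\Big|-2\Big|\sum z_i\epsilon_i\Big|-2\sum_{i\in V,\,i\le n}|\epsilon_i| .
\]
Gaussian tail bounds show that $\thn=\bar\epsilon$ outside an event of exponentially small probability. Hence $n\Var(\thn)\to\sigma^2$. \qed

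\medskip
\underline{\it Proof of Theorem \ref{sharp}b):} Choose $\nu\in(r,8/3)$, then $\kappa\in(1-2/\nu,1/4)$, and then $a\in(4,1/\kappa)$. Let the errors be symmetric with $P(|\epsilon_1|>t)=t^{-\nu}$ for $t\ge1$. Let $G$ be the Pareto law with index $a$ and mean one. Take smooth functions $0\le\phi_i\le1$ with disjoint supports in $[2,3]$, and points $t_i$ with $\phi_i(t_i)=1$. On $\Theta=[-1,3]$ put
\[
f_i(\theta)=\theta+i^{1/\nu}\phi_i(\theta).
\]
At each $\theta$ at most one $\phi_i$ is nonzero, and $\nu>2$. So J, A$_0$, i) and ii) hold.

Let the rows be independent. By the Hsu--Robbins theorem, i.i.d.\ variables $X_i$ with mean zero and finite variance satisfy $\sum_nP(|X_1+\dots+X_n|>n)<\infty$. Applied to $w_i-1$ and to $w_i\epsilon_i$, it shows that $\sum w_i(\theta^2-2\theta\epsilon_i)=O(n)$ a.s., uniformly on $\Theta$. In particular, $Q_n^*(\theta)-Q_n^*(0)=O(n)$ on $[-1,1]$. If $\epsilon_i\ge i^{1/\nu}+3$ and $n\ge i$, then
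\[
Q_n^*(t_i)-Q_n^*(0)\le O(n)-w_{i:n}\,i^{2/\nu}.
\]
Almost surely there are infinitely many such $i$. Also $P(\max_{i\le n\le2i}w_{i:n}\le i^\kappa)\le\exp(-ci^{1-a\kappa})$, which is summable. Since $\kappa+2/\nu>1$, it follows that $\ths>1$ infinitely often, a.s. The first Borel--Cantelli lemma, applied given the errors, then forces $\sum_nP^*(\ths>1)=\infty$ a.s. \qed

\end{document}
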